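\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathbb{B}^d}
\newcommand{\reg}{\mathrm{reg}}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\HF}{HF}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Kernel approximation on varieties:\\ local degree and exact asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
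\maketitle

\begin{abstract}
Altschuler and Parrilo showed that on a real algebraic variety of dimension $k$ and degree $D$, an analytic isotropic kernel can be approximated to uniform error $\eps$ with rank $D\cdot O(\log 1/\eps)^k$. We strengthen this theorem in two ways. First, we replace the degree by the volume of the complexified variety near the domain. The resulting bound has universal constants, can be smaller by a factor exponential in the ambient dimension, and holds on analytic varieties that are not algebraic. Second, we determine the optimal rank up to a factor $1+o(1)$ on algebraic varieties with arbitrary singularities. For the Cauchy kernel and its relatives the leading constant is a Monge--Amp\`ere capacity, and for the Gaussian kernel it is $D/k!$. Pivoted Cholesky attains these constants without using the equations of the variety. We also remove the logarithmic losses in $\eps$ and $k$ from the high-dimensional rate. The main idea is to count holomorphic functions by a trace bound instead of counting polynomials by a Hilbert function.
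\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K$ be a kernel on a compact set $X\subset\R^d$. Its approximate rank $r_K(\eps)$ is the least rank of a kernel $\tilde K$ with
\[
\sup_{x,y\in X}|K(x,y)-\tilde K(x,y)|\le\eps .
\]
This number governs the cost of low-rank methods for kernel summation, kernel regression, and optimal transport.

Altschuler and Parrilo~\cite{AP} studied the case where $X$ is the part of the unit ball lying on an equidimensional real algebraic variety $V$ of dimension $k$ and degree $D$. This setting includes singular domains such as sparse vectors and low-rank matrices. Their main theorem has two parts.
\begin{itemize}
\item \underline{High-precision regime} \cite[Theorem 3.1]{AP}. If $K(x,y)=f(|x-y|^2)$, and polynomials of degree $n$ approximate $f$ on $[0,4]$ to error $\alpha\beta^n$, then
\begin{equation}\label{eq:old-hp}
r_K(\eps)\le D\left(C\,\frac{\log(\alpha/\eps)}{\log(1/\beta)}\right)^k .
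\end{equation}
\item \underline{High-dimensional regime} \cite[Theorem 4.1]{AP}. If $K$ is normalized, positive definite and translation-invariant, its spectral measure has second moment $\sigma_K^2$, and $D\le e^k$, then
\begin{equation}\label{eq:old-hd}
r_K(\eps)=O\left(\frac{k\log(\sigma_Kk/\eps)}{\eps^2}\right).
\end{equation}
\end{itemize}

\paragraph*{Key issue: degree dependence.} The degree counts complex points of $V$ however far they are from the data. It can be exponential in $d$ even when $X$ is nearly flat, in which case~\eqref{eq:old-hp} again suffers from the curse of dimensionality. An arbitrarily small analytic deformation of $X$ can make~\eqref{eq:old-hp} inapplicable altogether. Moreover,~\cite{AP} gives no lower bound on $r_K(\eps)$. This leaves a basic question:
\begin{center}
\emph{Which property of a variety actually determines the rank needed to approximate a kernel on it?}
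\end{center}

\subsection{Contribution: volume and capacity in place of degree}

We answer this question using two quantities. Suppose that $X$ lies in a $k$-dimensional complex analytic subset $W$ of its $\delta$-neighborhood in $\C^d$. The \emph{local degree} $\Theta$ is the volume of $W$ divided by the volume of a ball of radius $\delta$ in $\C^k$. If $X$ lies on an algebraic variety, the \emph{capacity} $\Capa_h(X)$ is the Monge--Amp\`ere mass of the extremal function of $X$ in the part of the complexified variety where $|\Im z|<h$. Precise definitions are in \S\ref{sec:prelim} and \S\ref{sec:exact}.

\begin{theorem}[Summary of results]\label{thm:informal}
Let $C$ denote a universal constant.
\begin{itemize}
\item \underline{High-precision regime (Theorem~\ref{thm:hp}).} If each $K(\cdot,y)$ is holomorphic and bounded by $1$ within distance $\delta$ of $X$, then for all $\eps\le1$,
\[
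r_K(\eps)\le\Theta\,\Big(C+\frac{C\log(1/\eps)}{k}\Big)^k .
\]
\item \underline{Exact asymptotics (Theorem~\ref{thm:exact}).} Let $X$ be any compact subset of $V$. If $K$ has a positive spectral density decaying as $e^{-(2h+o(1))|\omega|}$, then
\[
r_K(\eps)=\Big(\frac{\Capa_h(X)}{k!}+o(1)\Big)\log^k(1/\eps).
\]
If $K$ is Gaussian and $X$ contains a $k$-dimensional piece of each component of $V$, then
\[
r_K(\eps)=\Big(\frac{D}{k!}+o(1)\Big)\Big(\frac{\log(1/\eps)}{\log\log(1/\eps)}\Big)^k .
\]
\item \underline{High-dimensional regime (Theorem~\ref{thm:hd}).} For the kernels in~\eqref{eq:old-hd} and any degree $D$,
\[
r_K(\eps)\le C\,\frac{k\log(2+\sigma_K)+\log D}{\eps^2}.
\]
\end{itemize}
\end{theorem}

\paragraph*{Remarks.}
\begin{description}
\item \emph{The first bound recovers the algebraic one.} In the unit ball, $\Theta\le D(108/\delta)^k$ for $\delta\le1$. This gives~\eqref{eq:old-hp} under the normalizations $|f|\le\alpha$ and $\beta\ge1/e$ (Corollary~\ref{cor:old}). In the other direction, $\Theta$ can be $O(4^k)$ while $D=2^{d-k}$, and $\Theta$ is finite on transcendental sets (\S\ref{sec:ex}).

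\item \emph{The asymptotics hold for each variety.} They are not worst-case statements. In particular, the exponent $k$ in~\eqref{eq:old-hp} is optimal whenever $X$ contains a $k$-dimensional piece of $V$. For positive definite isotropic kernels, the factor $C^k$ in~\eqref{eq:old-hp} can be replaced by $(1+o(1))/k!$, and by nothing smaller (Proposition~\ref{prop:sphere}).

\item \emph{Adaptivity.} The high-precision construction in~\cite{AP} uses a description of the variety, and that paper asks for automatic adaptivity. We show that pivoted Cholesky, which is the Nystr\"om method with greedy nodes, attains both exact asymptotics. It accesses $X$ only by maximizing the diagonal of the residual.

\item \emph{Scope.} The first bound allows indefinite and non-isotropic kernels. The exact asymptotics require positive definiteness, and we give no rate for their $o(1)$ terms.
\end{description}

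\subsection{Techniques}

\paragraph*{Upper bounds.} An analytic set may satisfy no polynomial equations, so Hilbert functions are of no use. Instead we give the holomorphic functions on $W$ a weight $e^{-t\varphi}$ that is large near $X$. A sub-mean value inequality, valid even at singular points, bounds the weighted reproducing kernel by $O(t^k/k!)$ on the diagonal. Taking a trace shows that only $O(\Theta t^k/k!)$ independent functions can concentrate near $X$. All remaining functions must be exponentially small on $X$.

\paragraph*{Exact asymptotics.} For a smooth plurisubharmonic weight, the same trace is asymptotically at most $t^k/k!$ times a Monge--Amp\`ere mass. H\"ormander's $\bar\partial$-estimate produces a matching number of functions that are not too small on $X$. We construct nearly extremal weights for which these two counts agree. The weights are defined on the ambient space, so no resolution of singularities is needed.

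\subsection{Related work}

\paragraph*{Exploiting structure.} Low-rank kernel approximation on manifolds is studied in~\cite{ABRW,DD}, under bounds on charts or on the reach. Takhanov~\cite{Tak} studies intrinsic dimension through Kolmogorov widths of the feature map. Sriperumbudur and Szab\'o~\cite{SS} used chaining to remove the factor $\log(1/\eps)$ for random Fourier features~\cite{RR} in the ambient dimension, and Zhang and Kileel~\cite{ZK} bound covering numbers of varieties with a dependence on $d$. Our high-dimensional result is a standard chaining argument, given the net bound~\eqref{eq:net}.

\paragraph*{Exact exponential rates.} Widom~\cite{Wid} found the decay rate of the eigenvalues of analytic translation-invariant kernels on an interval. In several variables, the closest earlier work is the solution of Kolmogorov's problem on widths of bounded holomorphic functions by Zakharyuta, Nivoche and Poletsky~\cite{Zak,Niv,Pol}, and its second solution by Bandtlow and Nivoche~\cite{BN}. The role of the capacity comes from these works, which treat domains in $\C^n$ or in Stein manifolds. Here the variety may be singular and reducible, the compact set is arbitrary, and the functions must belong to the Hilbert space of a given kernel. We know of no earlier counterpart of Theorem~\ref{thm:hp} that is linear in the volume and independent of $d$.

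\paragraph*{Borrowed ideas.} Counting concentrated functions by a trace goes back to Landau~\cite{Lan}, and weighted concentration operators are used for the lower bound in~\cite{BN}. The pointwise bound on the weighted kernel at smooth points is the local holomorphic Morse inequality~\cite{Ber}. Peak functions are built as in~\cite{Tian}, and the analysis of the extremal function adapts~\cite{BT82}. The determinant argument for greedy selection follows~\cite{DPW}, which was applied to kernels in~\cite{SH}.

\subsection{Outline}
Background is collected in \S\ref{sec:prelim}. The three parts of Theorem~\ref{thm:informal} are proved in \S\ref{sec:hp}, \S\ref{sec:exact} and \S\ref{sec:hd}. Examples appear in \S\ref{sec:ex} and open questions in \S\ref{sec:disc}.

\section{Preliminaries}\label{sec:prelim}

\underline{Notation.} On $\C^d$, $|z|$ is the Euclidean norm, $z\cdot z=\sum_jz_j^2$, and $B(a,\rho)$ is an open ball. The closed real unit ball is $\ball$, and $\|\cdot\|_S$ is the supremum norm over $S$. The set $X\subset\R^d$ is nonempty and compact, and
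\[
X_\delta=\{z\in\C^d:\dist(z,X)<\delta\},\qquad T_h=\{z\in\C^d:|\Im z|<h\}.
\]
We abbreviate ``plurisubharmonic'' to psh and ``positive semidefinite'' to PSD. The constants $C,c>0$ are universal, except in \S\ref{sec:exact} and \S\ref{ssec:sphere}.

\subsection{Kernels}

A \emph{kernel} is a real symmetric function on $X\times X$, not necessarily PSD. Its \emph{rank} is the least number of terms in a representation $\sum_ia_i(x)b_i(y)$. If every $K(\cdot,y)$ is uniformly within $\eps$ of a fixed $N$-dimensional space of real functions, then symmetrizing gives $r_K(\eps)\le2N$.

For a continuous PSD kernel, \emph{pivoted Cholesky} starts from $K_0=0$. Given $K_n$, it picks a maximizer $x_{n+1}\in X$ of the diagonal of $R=K-K_n$ and sets
\[
K_{n+1}(x,y)=K_n(x,y)+\frac{R(x,x_{n+1})R(x_{n+1},y)}{R(x_{n+1},x_{n+1})},
\]
stopping if $R=0$. Both $K_n$ and $K-K_n$ are PSD. The errors $\pi_n=\|K-K_n\|_{X\times X}$ are nonincreasing, and $\det(K(x_i,x_j))_{i,j\le N}=\pi_0\cdots\pi_{N-1}$.

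We use the dual form of a theorem of Carl and Pajor on Gelfand numbers.

\begin{lemma}[\cite{CP}]\label{lem:cp}
Let $v_1,\dots,v_N$ have norm at most $1$ in a real Hilbert space, and let $n\ge1$ be real. There is a subspace of $\R^N$ of dimension at most $n$ whose $\ell_\infty$ distance from each vector $(\langle v_i,u\rangle)_{i\le N}$ is at most $C\|u\|\sqrt{\log(1+N/n)/n}$.
\end{lemma}

\subsection{Analytic varieties}

Put $dd^c=\frac{i}{2\pi}\partial\bar\partial$. An \emph{analytic set} $W$ is a closed complex analytic subset of an open set in $\C^d$, always of pure dimension $k\ge1$. Integrals over $W$ are taken over its smooth locus $W_\reg$. The measure $m=(dd^c|z|^2)^k$ on $W$ is volume, normalized so that a flat ball of radius $\rho$ has mass $\rho^{2k}$. By Lelong's theorem, $m$ is locally finite and Stokes' formula holds on $W$ for compactly supported forms~\cite[Ch.~III]{Dem}.

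Throughout, $V\subset\R^d$ is a real algebraic variety whose Zariski closure $V_\C\subset\C^d$ has pure dimension $k$ and degree $D$. Its Hilbert function satisfies $\HF_V(n)\sim Dn^k/k!$.

\begin{lemma}[Volume bounds; {\cite{Sko}, \cite[Ch.~III]{Dem}}]\label{lem:lelong}
If $W$ is an analytic set in $B(a,\rho)$ containing $a$, and $g$ is holomorphic on this ball, then
\begin{equation}\label{eq:mean}
\int_W|g|^2\,dm\ge\rho^{2k}|g(a)|^2 .
\end{equation}
If $W\subset\C^d$ is algebraic of degree $D$, then $m(W\cap B(0,\rho))\le D\rho^{2k}$ and $\int_W(dd^c\log(1+|z|^2))^k=D$.
\end{lemma}

\begin{assumption}\label{as:domain}
The set $X$ lies in an analytic subset $W$ of $X_\delta$ whose \emph{local degree} $\Theta=\delta^{-2k}m(W)$ is finite.
\end{assumption}

Taking $g=1$ in~\eqref{eq:mean} gives $\Theta\ge1$. Applying it to disjoint balls of radius $s/2$ shows that
\begin{equation}\label{eq:net}
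\text{for $0<s\le\delta$, the set $X$ contains an $s$-net of at most $\Theta(2\delta/s)^{2k}$ points.}
\end{equation}

For an analytic set $W$ of finite volume in an open set $U$, let $\cA(W)$ be the closure in $L^2(W,m)$ of the bounded holomorphic functions on $U$. By~\eqref{eq:mean}, Cauchy sequences converge locally uniformly on $W$. So the elements of $\cA(W)$ are continuous on $W$, are holomorphic on $W_\reg$, and satisfy~\eqref{eq:mean} on balls in $U$.

\subsection{Pluripotential theory}

\begin{lemma}[Bedford--Taylor \cite{BT76,BT82}]\label{lem:bt}
On a complex manifold of dimension $k$, each bounded psh function $u$ defines a positive measure $(dd^cu)^k$ that gives no mass to pluripolar sets.
\begin{itemize}
\item[(a)] This measure is weakly continuous under locally uniform convergence of $u$.
\item[(b)] If uniformly bounded psh functions $u_j$ increase to $u$, and $u^*$ is the upper semicontinuous regularization, then $\{u<u^*\}$ is pluripolar and $(dd^cu_j)^k\to(dd^cu^*)^k$ weakly.
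\item[(c)] A continuous psh function $u$ can be modified inside a relatively compact coordinate ball to a continuous psh function $v\ge u$ with $(dd^cv)^k=0$ on that ball. The map $u\mapsto v$ is monotone.
\end{itemize}
\end{lemma}

\begin{lemma}[Chern--Levine--Nirenberg inequality on analytic sets {\cite[\S\S1--2]{Dem85}}]\label{lem:cln}
Let $W$ be an analytic set in $U$, let $S\subset U$ be compact, and let $\psi$ be psh on $U$ and not identically $-\infty$ on any component of $W$. Then $\int_{W\cap S}|\psi|\,(dd^c\varphi)^k$ is bounded uniformly over all smooth psh $\varphi:U\to[-1,1]$.
\end{lemma}

\begin{lemma}[H\"ormander {\cite[Theorem 4.4.2]{Hor}}]\label{lem:hor}
Let $\Omega\subset\C^d$ be open and convex, let $\Phi$ be smooth and psh on $\Omega$, and let $F_0\in C_c^\infty(\Omega)$. The equation $\bar\partial v=\bar\partial F_0$ has a solution with
\[
\int_\Omega|v|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int_\Omega|\bar\partial F_0|^2e^{-\Phi}.
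\]
The solution minimizing the left side depends linearly on $F_0$.
\end{lemma}

\section{Approximation over an analytic variety: high-precision regime}\label{sec:hp}

We first replace the degree in~\eqref{eq:old-hp} by the local degree.

\begin{theorem}[High-precision approximation via the local degree]\label{thm:hp}
Suppose Assumption~\ref{as:domain} holds. Let $K$ be a kernel such that for every $y\in X$, the function $K(\cdot,y)$ extends holomorphically to $X_\delta$ with modulus at most $M$. Then for $0<\eps\le M$,
\[
r_K(\eps)\le\Theta\,\Big(C+\frac{C\log(M/\eps)}{k}\Big)^k .
\]
\end{theorem}

The following estimate takes the place of the Hilbert function bound in~\cite{AP}.

\begin{prop}[Few functions are large near $X$]\label{prop:few}
Suppose Assumption~\ref{as:domain} holds with $\delta=1$, and let $t\ge32k$. Then $\cA(W)$ has a closed subspace of codimension at most $4\Theta t^k/k!$ on which
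\[
\|g\|_{L^2(W\cap X_{1/2})}\le2e^{-t/8}\|g\|_{L^2(W)} .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Rescale so that $\delta=1$. By~\eqref{eq:net}, $X$ contains an $\eps/(4M)$-net $Y$ with $|Y|\le\Theta(8M/\eps)^{2k}$. The Schwarz lemma gives $|K(x,y)-K(x',y)|\le2M|x-x'|$ when $|x-x'|<1$. So it suffices to approximate each $K(\cdot,y)$ on $Y$ to error $\eps/2$, and then extend from nearest points.

Let $g_y$ be the orthogonal projection of $K(\cdot,y)\in\cA(W)$ onto the subspace in Proposition~\ref{prop:few}. The functions $\Re(K(\cdot,y)-g_y)$ lie in a real space of dimension at most $8\Theta t^k/k!$, and
\[
\|g_y\|_{L^2(W\cap X_{1/2})}\le2e^{-t/8}M\sqrt\Theta .
\]
By~\eqref{eq:mean}, for each $x\in Y$ the functional $g\mapsto\Re g(x)$ is represented by a vector of norm at most $2^k$ in $L^2(W\cap X_{1/2})$, viewed as a real Hilbert space. Apply Lemma~\ref{lem:cp} with $n=\Theta$. It gives a space of dimension at most $\Theta$ that approximates every $\Re g_y$ on $Y$ to error
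\[
C\,2^ke^{-t/8}M\sqrt\Theta\,\sqrt{\frac{\log(1+|Y|/\Theta)}{\Theta}}\le C\,2^ke^{-t/8}M\sqrt{k\log(8M/\eps)} .
\]
This is at most $\eps/2$ for $t=C_1(k+\log(M/\eps))$, where $C_1\ge32$ is a large universal constant. Hence $r_K(\eps)\le2(8\Theta t^k/k!+\Theta)\le18\,\Theta(et/k)^k$.
\end{proof}

We prove Proposition~\ref{prop:few} in \S\ref{ssec:count}, and compare the theorem with~\eqref{eq:old-hp} in \S\ref{ssec:compare}.

\subsection{Counting holomorphic functions on a variety}\label{ssec:count}

Let $W$ be an analytic set of finite volume in $U$, and let $\varphi:U\to\R$ be bounded and continuous. For $t>0$ and $a\in W$, define
\[
\|g\|_t^2=\int_W|g|^2e^{-t\varphi}dm,\qquad
b_t(a)=\sup_{0\ne g\in\cA(W)}\frac{|g(a)|^2e^{-t\varphi(a)}}{\|g\|_t^2}.
\]

\begin{lemma}[Trace bound]\label{lem:trace}
Let $S\subset W$ be a Borel set and let $0<\eta<1$. Then $\cA(W)$ has a closed subspace of codimension at most $(1-\eta)^{-1}\int_Sb_t\,dm$ on which
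\[
\|g\|_t^2\le\eta^{-1}\int_{W\setminus S}|g|^2e^{-t\varphi}dm .
\]
\end{lemma}
\begin{proof}
Give $\cA(W)$ the equivalent norm $\|\cdot\|_t$. Any orthonormal basis satisfies $\sum_i|g_i|^2e^{-t\varphi}=b_t$. So the positive operator with quadratic form $\int_S|g|^2e^{-t\varphi}dm$ has trace $\int_Sb_t\,dm$, which we may assume is finite. Remove the eigenvectors with eigenvalue greater than $1-\eta$. On their orthogonal complement, at least a fraction $\eta$ of $\|g\|_t^2$ comes from $W\setminus S$.
\end{proof}

\begin{lemma}[Pointwise bound]\label{lem:point}
Let $a\in W$ and $B(a,\rho)\subset U$. Suppose $\varphi(z)\le\varphi(a)+2\Re q(z)+\Lambda|z-a|^2$ on this ball, where $q$ is holomorphic and $q(a)=0$. If $\Lambda t\rho^2>k$, then
\[
b_t(a)\le\frac{(\Lambda t)^k}{k!}\Big(1-\frac{k}{\Lambda t\rho^2}\Big)^{-1}.
\]
\end{lemma}
\begin{proof}
The function $e^{-\Lambda t|z-a|^2}\mathbf 1_{B(a,\rho)}$ is a positive mixture of indicators of balls centered at $a$. Applying~\eqref{eq:mean} to $ge^{-tq}$ on each of these balls gives
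\[
\|g\|_t^2\ge|g(a)|^2e^{-t\varphi(a)}\int_0^\rho e^{-\Lambda ts^2}d(s^{2k}).
\]
The integral equals $k!(\Lambda t)^{-k}\,\mathbb P[\Gamma\le\Lambda t\rho^2]$, where $\Gamma$ is a standard Gamma variable with mean $k$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Take $\varphi=\dist(\cdot,X)^2$ and $S=W\cap X_{3/4}$. If $x\in X$ is nearest to $a\in S$, then
\[
\varphi(z)\le|z-x|^2=\varphi(a)+2\Re\big((z-a)\cdot\overline{(a-x)}\big)+|z-a|^2 .
\]
Lemma~\ref{lem:point} with $\Lambda=1$ and $\rho=1/4$ gives $b_t\le2t^k/k!$ on $S$. Lemma~\ref{lem:trace} with $\eta=1/2$ then gives a subspace of codimension at most $4\Theta t^k/k!$ on which
\[
e^{-t/4}\int_{W\cap X_{1/2}}|g|^2dm\le\|g\|_t^2\le2e^{-9t/16}\int_W|g|^2dm .\qedhere
\]
\end{proof}

\subsection{Local degree vs degree}\label{ssec:compare}

\begin{lemma}\label{lem:degree}
Let $Z\subset\C^d$ be algebraic of pure dimension $k$ and degree $D$. If $X\subset Z\cap\ball$ and $\delta\le1$, then $W=Z\cap X_\delta$ has local degree $\Theta\le D(108/\delta)^k$.
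\end{lemma}
\begin{proof}
The function $u=(\delta^2+|\Im z|^2)^{1/2}$ is psh. Its complex Hessian is at least $\delta^2/(4u^3)$, so $dd^cu\ge(12\delta)^{-1}dd^c|z|^2$ on $X_\delta\subset B(0,2)$. The function $|z|^2-4$ is less than $u$ for $|z|\le2$, and greater than $u$ near $|z|=3$. A regularized maximum of the two is a smooth psh function $w$ that equals $u$ on $B(0,2)$ and $|z|^2-4$ near $|z|=3$. By Stokes' formula and Lemma~\ref{lem:lelong},
\[
(12\delta)^{-k}m(W)\le\int_{Z\cap B(0,3)}(dd^cw)^k=m(Z\cap B(0,3))\le9^kD.\qedhere
\]
\end{proof}

Recall the smoothness hypothesis of~\cite{AP}.

\begin{assumption}\label{as:smooth}
$K(x,y)=f(|x-y|^2)$, and for each $n\ge1$ some polynomial $p_n$ of degree at most $n$ satisfies $\|f-p_n\|_{[0,4]}\le\alpha\beta^n$, where $0<\beta<1$.
\end{assumption}

\begin{cor}[Recovering the algebraic bound]\label{cor:old}
Suppose Assumption~\ref{as:smooth} holds with $\|f\|_{[0,4]}\le\alpha$ and $\beta\ge1/e$, and let $X=V\cap\ball$. Then for $0<\eps\le\alpha$,
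\[
r_K(\eps)\le D\left(C\,\frac{1+k^{-1}\log(\alpha/\eps)}{\log(1/\beta)}\right)^k.
\]
\end{cor}
\begin{proof}
Let $n_0=\lceil1/\log(1/\beta)\rceil$. Telescoping the polynomials $p_{jn_0}$ gives $K=\sum_{j\ge1}P_j$, where $P_j$ has degree at most $2jn_0$ in $x$ and $|P_j|\le2\alpha e^{1-j}$ on $\ball\times\ball$. Lift $X$ to the unit sphere of $\R^{d+1}$ by $x\mapsto(x,\sqrt{1-|x|^2})$. The lift lies in the intersection of $V_\C\times\C$ with the complex sphere $\{\zeta\cdot\zeta=1\}$. This set has pure dimension $k$ and degree at most $2D$.

Each point of the complex sphere has the form $a\cosh\tau+ib\sinh\tau$ with $a,b$ real orthonormal and $\tau\ge0$. On the great circle through $a$ and $b$, the function $P_j(\cdot,y)$ is a trigonometric polynomial of degree at most $2jn_0$. So its modulus at that point is at most $2\alpha e^{1-j+2jn_0\tau}$. For $\delta\le c$, the holomorphic map $\zeta\mapsto\zeta/\sqrt{\zeta\cdot\zeta}$ sends the $\delta$-neighborhood of the real sphere to such points with $\tau\le C\delta$. Composing with this map, we may apply Theorem~\ref{thm:hp} with $\delta=c/n_0$ and $M=C\alpha$. Lemma~\ref{lem:degree} bounds $\Theta$.
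\end{proof}

\section{Approximation over an algebraic variety: exact asymptotics}\label{sec:exact}

We now identify the leading constant of $r_K(\eps)$. Fix $h>0$ and a compact set $X\subset V$, and let $W=V_\C\cap T_h$. Let $\cF$ be the family of continuous psh functions $u:T_h\to[-1,0]$ that equal $-1$ on $X$. The \emph{extremal function} $u_X$ is the upper semicontinuous regularization, on $W_\reg$, of $\sup\cF$. Define
\[
\Capa_h(X)=\int_{W_\reg}(dd^cu_X)^k .
\]
A \emph{$k$-dimensional piece} of $V$ is a nonempty open subset of $V\cap(V_\C)_\reg$. It is locally equivalent to $\R^k\subset\C^k$, so it is not pluripolar.

\begin{assumption}\label{as:spec}
$K(x,y)=\int e^{i\omega\cdot(x-y)}d\mu(\omega)$ for a finite, positive, symmetric measure $\mu$ on $\R^d$, and:
\begin{itemize}
\item[(a)] $\int e^{2h'|\omega|}d\mu<\infty$ for every $h'<h$;
\item[(b)] for every $h'>h$ there is $c>0$ with $\mu\ge c\,e^{-2h'|\omega|}d\omega$.
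\end{itemize}
\end{assumption}

This holds for all inverse multiquadrics $(4h^2+|x-y|^2)^{-\nu}$ with $\nu>0$, including the Cauchy kernel. Indeed, their spectral densities are proportional to $\int_0^\infty s^{\nu-1-d/2}e^{-s-h^2|\omega|^2/s}ds=e^{-(2h+o(1))|\omega|}$.

\begin{theorem}[Exact asymptotics of the optimal rank]\label{thm:exact}
Let $X$ be a compact subset of $V$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:spec},
\[
\lim_{\eps\to0}\frac{r_K(\eps)}{\log^k(1/\eps)}=\frac{\Capa_h(X)}{k!}.
\]
The upper bound needs only part (a). The limit is finite, and it is positive if $X$ contains a $k$-dimensional piece of $V$.
\item[(ii)] If $K$ is a Gaussian kernel and $X$ contains a $k$-dimensional piece of every irreducible component of $V$, then
\[
r_K(\eps)\sim\frac D{k!}\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right)^k.
\]
\item[(iii)] Both statements remain true with $r_K(\eps)$ replaced by the number of steps pivoted Cholesky takes to reach error $\eps$.
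\end{itemize}
\end{theorem}

We construct weights in \S\ref{ssec:weights} and peak functions in \S\ref{ssec:peak}, and combine them in \S\ref{ssec:proof}. In this section, constants may depend on everything except $t$, $\eps$, $n$ and the function being estimated.

\subsection{Nearly extremal weights}\label{ssec:weights}

\begin{prop}\label{prop:weight}
The capacity $\Capa_h(X)$ is finite. Let $0<\eta<1/4$ and $G=\{z\in W_\reg:u_X(z)<-1+\eta\}$. There are a compact set $S$ and an open set $U$ with $X\subset S\subset U\Subset T_h$, a number $h_1>h$, and a smooth strictly psh function $\varphi:T_{h_1}\to[-1,\eta]$ such that:
\begin{itemize}
\item[(a)] $\varphi\le-1+\eta$ on $X$, and $\varphi\ge-2\eta$ on $U\setminus S$;
\item[(b)] $\int_{W\cap S}(dd^c\varphi)^k\le\Capa_h(X)+\eta$;
\item[(c)] $\int_G(dd^c\varphi)^k\ge\Capa_h(X)-\eta$.
\end{itemize}
\end{prop}
\begin{proof}
For large $A$, the function
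\[
u_0(z)=\max\Big\{-1,\ A(|\Im z|-h),\ \max_{j\le d}\Re\frac{-A}{2h+iz_j}\Big\}
\]
belongs to $\cF$. The set $S=\{u_0\le-\eta\}$ is compact in $T_h$, and it contains $X$ and $G$. Choose any open $U$ with $S\subset U\Subset T_h$. The family $\cF$ is closed under maxima, so by Lindel\"of's theorem there is a sequence $u_0\le u_1\le\cdots$ in $\cF$ increasing to $\sup\cF$. By Lemma~\ref{lem:bt}(b), $(dd^cu_j)^k\to(dd^cu_X)^k$ on $W_\reg$.

\underline{The limit measure lives on $G$.} Let $a\in W_\reg\setminus X$. Choose holomorphic coordinates $(w,\zeta)\in\C^k\times\C^{d-k}$ centered at $a$ in which $W=\{\zeta=0\}$, scaled so that $Q=\{|w|\le2,|\zeta|\le1\}$ is a compact subset of $T_h\setminus X$. Let $v_j(w)\le0$ be the modification of $u_j(w,0)$ on $\{|w|<1\}$ given by Lemma~\ref{lem:bt}(c). We claim that $v_j\le\sup\cF$ on $W\cap Q$.

Let the polynomials $p_1,\dots,p_l$ cut out $V_\C$. After scaling them, the psh function $\psi=\log\sum_i|e^{-z\cdot z}p_i|^2$ is negative on $T_h$. It equals $-\infty$ exactly on $W$. Hence $u'=\max(u_j,\theta\psi)\in\cF$ for every $\theta>0$. Fix $\kappa>0$. Near $W\cap\partial Q$ we have $u_j>v_j(w)-\kappa$ by continuity. On the rest of $\partial Q$ we have $\theta\psi>-\kappa\ge v_j(w)-\kappa$ if $\theta$ is small. So replacing $u'$ on $Q$ by $\max(u',v_j(w)-\kappa)$ gives another member of $\cF$. Letting $\kappa\to0$ proves the claim.

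Thus $v_j$ and $u_j$ increase to the same limit on $W\cap Q$, and $(dd^cu_X)^k$ vanishes near $a$. The measure is therefore carried by $X\cap W_\reg$. Outside a pluripolar set, $u_X=\sup\cF=-1$ there. So the open set $G$ carries all of its mass.

\underline{Smoothing.} Mollify $z\mapsto u_j(\lambda z)$, with $\lambda<1$ close to $1$, and add a small positive multiple of $|\Im z|^2$. This produces smooth strictly psh functions, defined on tubes larger than $T_h$, that approximate $u_j$ locally uniformly. By Lemma~\ref{lem:bt}(a) and a diagonal argument, we can choose such functions $\varphi_j$ with $-1\le\varphi_j\le1/j$, with $\varphi_j-u_j\to0$ locally uniformly on $T_h$, and with $(dd^c\varphi_j)^k\to(dd^cu_X)^k$ weakly on $W_\reg$. Property (a) holds for large $j$.

\underline{Masses.} Lemma~\ref{lem:cln} with $\psi=-1$ bounds the mass of $(dd^c\varphi_j)^k$ on $W\cap S$ uniformly in $j$. Since $G\subset S$ is open in $W_\reg$, weak convergence shows that the capacity is finite and that (c) holds for large $j$. For (b), let $\psi'=\log\sum_i|p_i'|^2$, where the polynomials $p'_i$ cut out the singular locus of $V_\C$. By Lemma~\ref{lem:cln}, the mass on $W\cap S\cap\{\psi'<-N\}$ is at most $C/N$, uniformly in $j$. The rest of $W\cap S$ is compact in $W_\reg$, so the limit superior of its mass is at most $\Capa_h(X)$. Take $N$ large, and then $\varphi=\varphi_j$ with $j$ large.
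\end{proof}

\subsection{Peak functions}\label{ssec:peak}

\begin{prop}\label{prop:peak}
Let $\varphi$ be smooth and strictly psh on an open convex set $\Omega\subset\C^d$. Let $G$ be open in $(V_\C)_\reg\cap\Omega$, let $0<\kappa<\int_G(dd^c\varphi)^k<\infty$, and let $\eta>0$. There is a compact set $G_0\subset G$ such that, for all large $t$, some space of holomorphic functions $F$ on $\Omega$ of dimension at least $\kappa t^k/k!$ satisfies
\begin{equation}\label{eq:peak}
\int_\Omega|F|^2e^{-t\varphi}(1+|z|^2)^{-2}\le e^{\eta t}\max_{G_0}|F|^2e^{-t\varphi}.
\end{equation}
\end{prop}
\begin{proof}
Choose $0<s<1$ with $s^{2k+2}\int_G(dd^c\varphi)^k\ge\kappa$. The function $I(R)=R^2-s^2-s^2\log(R^2/s^2)$ is positive and increasing for $R>s$. Put $s'=(1+s)/2$ and $\gamma=I(s')$.

\underline{Packing.} Around each point of $G$ there are centered holomorphic coordinates $\xi=(w,\zeta)$ in which $V_\C=\{\zeta=0\}$ and $\varphi=2\Re q+|\xi|^2+O(|\xi|^3)$, with $q$ holomorphic. For all small $\rho$, the ball $Q=\{|\xi|\le\rho\}$ satisfies $Q\cap V_\C\subset G$ and
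\[
\big|\varphi-2\Re q-|\xi|^2\big|\le\frac{\gamma\rho^2}4\le\frac\eta4\ \text{ on }Q,\qquad
\rho^{2k}\ge s\int_{Q\cap V_\C}(dd^c\varphi)^k .
\]
By Vitali's covering theorem, finitely many such balls $Q_i$ have disjoint intersections with $V_\C$ that carry at least a fraction $s$ of the mass of $G$. Thus $\sum_i\rho_i^{2k}\ge s^2\int_G(dd^c\varphi)^k$. Let $G_0$ be the union of the sets $\{|w|\le s\rho_i,\ \zeta=0\}$.

\underline{Local functions.} On $Q_i$ put $F_i=e^{tq_i}p_i(w)$, where $p_i$ is a polynomial of degree at most $s^2\rho_i^2t$. The tuples $(p_i)$ form a space of dimension at least $\sum_i(s^2\rho_i^2t)^k/k!\ge\kappa t^k/k!$. Normalize a nonzero tuple so that $\max_i\max_{G_0\cap Q_i}|F_i|^2e^{-t\varphi}=1$. Then $|p_i(w)|^2e^{-t|w|^2}\le e^{\gamma\rho_i^2t/4}$ for $|w|\le s\rho_i$. When a complex ball is dilated by a factor $R/s\ge1$, the maximum of a polynomial $p$ grows by at most $(R/s)^{\deg p}$. Therefore
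\[
|p_i(w)|^2e^{-t|\xi|^2}\le e^{(\gamma/4-I(R))\rho_i^2t}\qquad\text{when }|\xi|=R\rho_i\text{ and }R\ge s .
\]
It follows that $|F_i|^2e^{-t\varphi}$ is at most $e^{\eta t/2}$ on $Q_i$, and at most $e^{-\gamma\rho_i^2t/2}$ where $|\xi|\ge s'\rho_i$.

\underline{Globalization.} Fix smooth cutoffs $\chi_i$ supported in the interior of $Q_i$ and equal to $1$ for $|\xi|\le s'\rho_i$. Apply Lemma~\ref{lem:hor} to $F_0=\sum_i\chi_iF_i$ and $\Phi=t\varphi$. The solution satisfies
\[
\int_\Omega|v|^2e^{-t\varphi}(1+|z|^2)^{-2}\le Ce^{-ct},\qquad c=\tfrac12\gamma\min_i\rho_i^2 .
\]
Since $Q_j$ is disjoint from $G_0\cap Q_i$ for $j\ne i$, the function $v$ is holomorphic on a fixed neighborhood of $G_0$ in $\C^d$. The sub-mean value inequality, on fixed small balls where $\varphi$ varies by less than $c/2$, gives $|v|^2e^{-t\varphi}\le Ce^{-ct/2}$ on $G_0$. So for large $t$, the holomorphic function $F=F_0-v$ has $\max_{G_0}|F|^2e^{-t\varphi}\ge1/2$, while the left side of~\eqref{eq:peak} is at most $Ce^{\eta t/2}$. This proves~\eqref{eq:peak}, and shows that the linear map $(p_i)\mapsto F$ is injective.
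\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{ssec:proof}

Let $H$ be the complex reproducing kernel Hilbert space of $K$ on $\R^d$. Let $e_n$ be the infimum of $\|K-L\|_{X\times X}$ over all complex-valued, possibly non-symmetric $L$ of rank at most $n$. We bound the number of Cholesky steps from above and $r_K(\eps)$ from below. This proves (iii) together with (i) and (ii).

\paragraph*{Step 1: Two matrix estimates.} First, for integers $n\ge0$ and $l\ge1$,
\begin{equation}\label{eq:chol}
\pi_{n+l}\le(n+l)^{1+n/l}\,e_n .
\end{equation}
To see this, put $N=n+l$ and assume $\pi_N>0$. The $(i+1)$-st largest eigenvalue of any $N\times N$ kernel matrix is at most $Ne_i$. Hence $\prod_{i<N}\pi_i\le N^N\prod_{i<N}e_i$. Since $\pi_i\ge e_i$, we may cancel the factors with $i<n$. Monotonicity then gives $\pi_N^l\le N^Ne_n^l$.

Second, suppose $H$ has an $N$-dimensional subspace on which $\|g\|_X^2\ge\lambda\|g\|_H^2$, with $\lambda>0$. Then
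\begin{equation}\label{eq:lower}
r_K(\eps)\ge N\qquad\text{for }\eps<\lambda/N^2 .
\end{equation}
Indeed, choose $x_1,\dots,x_N\in X$ maximizing $|\det(g_i(x_j))|$ for a basis $(g_i)$ of the subspace. By Cramer's rule, $\|g\|_X^2\le N\sum_j|g(x_j)|^2$ on the subspace. So the evaluation map $H\to\C^N$ has $N$ singular values that are at least $\sqrt{\lambda/N}$. Equivalently, the kernel matrix at these points has all eigenvalues at least $\lambda/N$. An entrywise perturbation of size $\eps$ has operator norm at most $N\eps$, and so leaves it invertible.

\paragraph*{Step 2: Upper bound in (i).} Take $\eta,S,U,\varphi$ from Proposition~\ref{prop:weight}, and define $b_t$ for the space $\cA(W\cap U)$. Taylor's theorem and Lemma~\ref{lem:point} give $b_t\le Ct^k$ on $W\cap S$ for large $t$, including at singular points.

Write $(dd^c\varphi)^k=J\,dm$, and fix $a\in W_\reg\cap S$. Choose centered coordinates $w$ on $W$ in which $\varphi=\varphi(a)+2\Re q+|w|^2+O(|w|^3)$. Then $dm=(J(a)^{-1}+O(|w|))(dd^c|w|^2)^k$. Apply Lemma~\ref{lem:point} on a small flat coordinate ball, let $t\to\infty$, and then shrink the ball. This gives $\limsup_{t\to\infty}k!\,t^{-k}b_t(a)\le J(a)$. By the reverse Fatou lemma and Proposition~\ref{prop:weight}(b),
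\[
\int_{W\cap S}b_t\,dm\le(\Capa_h(X)+2\eta)\,\frac{t^k}{k!}\qquad\text{for large }t .
\]
Lemma~\ref{lem:trace} now gives a closed subspace of codimension at most
\[
n=\Big\lfloor\frac{\Capa_h(X)+2\eta}{1-\eta}\cdot\frac{t^k}{k!}\Big\rfloor
\]
on which, by Proposition~\ref{prop:weight}(a),
\[
\|g\|_X^2\le Ct^ke^{-(1-\eta)t}\|g\|_t^2\le Ct^ke^{-(1-3\eta)t}\|g\|^2_{L^2(W\cap U)} .
\]

Each $g\in H$ has the form $\int e^{i\omega\cdot z}a(\omega)d\mu$ with $\|a\|_{L^2(\mu)}=\|g\|_H$. By Assumption~\ref{as:spec}(a) and Cauchy--Schwarz, $g$ is holomorphic on $T_h$ and $\|g\|_U\le C\|g\|_H$. So $H$ has a closed subspace of codimension at most $n$ on which $\|g\|_X^2\le Ct^ke^{-(1-3\eta)t}\|g\|_H^2$. Let $P$ be the projection onto it, and write $K_x=K(\cdot,x)$. The function $\langle(I-P)K_y,K_x\rangle$ has rank at most $n$, so
\[
e_n\le\sup_{x\in X}\|PK_x\|_H^2\le Ct^ke^{-(1-3\eta)t}.
\]
Take $t=\log(1/\eps)/(1-4\eta)$ and $l=\lceil\eta n\rceil$. The prefactor in~\eqref{eq:chol} is polynomial in $t$, so $\pi_{n+l}\le\eps$ for small $\eps$. Letting $\eta\to0$ proves the upper bound.

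\paragraph*{Step 3: Lower bound in (i).} Take $\eta,G,\varphi,h_1$ from Proposition~\ref{prop:weight}. We may assume $G\ne\emptyset$, since otherwise the capacity is zero. Every bounded holomorphic $g$ on $T_h$ satisfies
\begin{equation}\label{eq:two}
\|g\|_G\le\|g\|_X^{1-\eta}\|g\|_{T_h}^\eta .
\end{equation}
Indeed, if $\|g\|_{T_h}=1$ and $\|g\|_X<\theta<1$, then $\max(-1,\log|g|/\log(1/\theta))$ lies in $\cF$, and so is less than $-1+\eta$ on $G$.

Apply Proposition~\ref{prop:peak} on $\Omega=T_{h_1}$ with any $0<\kappa<\int_G(dd^c\varphi)^k$. For nonzero $F$ in the resulting space, put $g=e^{-z\cdot z}F$ and normalize so that $\int_{T_{h_1}}|g|^2=1$. The sub-mean value inequality gives $\|g\|_{T_h}\le C$. By Plancherel's formula on the slices $\Im z=\text{const}$, we have $\int|\hat g(\omega)|^2e^{2h'|\omega|}d\omega\le C$ for a fixed $h'\in(h,h_1)$. So Assumption~\ref{as:spec}(b) gives $g\in H$ and $\|g\|_H\le C$.

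Since $-1\le\varphi\le\eta$, inequality~\eqref{eq:peak} gives $1\le Ce^{(1+2\eta)t}\|g\|_{G_0}^2$. Combining this with~\eqref{eq:two} and $(1+2\eta)/(1-\eta)\le1+4\eta$, we obtain
\[
\|g\|_X^2\ge c\,e^{-(1+4\eta)t}\|g\|_H^2 .
\]
Use~\eqref{eq:lower} with $N=\lceil\kappa t^k/k!\rceil$ and $t=\log(1/\eps)/(1+5\eta)$. This shows
\[
\liminf_{\eps\to0}\frac{k!\,r_K(\eps)}{\log^k(1/\eps)}\ge(1+5\eta)^{-k}\int_G(dd^c\varphi)^k .
\]
By Proposition~\ref{prop:weight}(c), letting $\eta\to0$ proves the lower bound. If $X$ contains a $k$-dimensional piece, then $G\neq\emptyset$ by Lemma~\ref{lem:bt}(b). The right side is then positive, because $\varphi$ is strictly psh.

\paragraph*{Step 4: The Gaussian kernel.} Rescale so that $K(x,y)=e^{-|x-y|^2/2}$. As in~\cite{AP}, truncating the Taylor series of $e^{x\cdot y}$ at degree $n$ gives an approximation of rank at most $\HF_V(n)$ and error at most $C^n/n!$. Together with~\eqref{eq:chol}, this proves the upper bound.

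For the lower bound, recall that $H$ consists of the functions $g=e^{-z\cdot z/2}F$ with $F$ entire and $\|g\|_H^2=\pi^{-d}\int|F|^2e^{-|z|^2}<\infty$. Apply Proposition~\ref{prop:peak} with $\Omega=\C^d$, $\varphi=\log(1+|z|^2)$, $G=(V_\C)_\reg$ and $\eta=1$. By Lemma~\ref{lem:lelong}, any $0<\kappa<D$ is allowed. By~\eqref{eq:peak}, each $F$ is a polynomial of degree at most $t+2$. Since $(1+u)^{t+2}e^{-u}\le(t+2)^{t+2}$ for $u\ge0$,
\[
\|g\|_H^2\le(t+2)^{t+2}e^t\|F\|_{G_0}^2 .
\]
Sadullaev's theorem~\cite{Sad} states that if a compact set $X$ is non-pluripolar in every component of an algebraic set, and $G_0$ is a compact subset of that algebraic set, then $\|F\|_{G_0}\le C^{\deg F}\|F\|_X$ for all polynomials $F$. Hence $\|g\|_X^2\ge e^{-t\log t-Ct}\|g\|_H^2$. For any fixed $\theta<1$, we may now apply~\eqref{eq:lower} with $N=\lceil\kappa t^k/k!\rceil$ and $t=\theta\log(1/\eps)/\log\log(1/\eps)$. Letting $\theta\to1$ and $\kappa\to D$ completes the proof. \qed

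\section{Approximation over an analytic variety: high-dimensional regime}\label{sec:hd}

The local degree also controls the high-dimensional rate.

\begin{theorem}[High-dimensional approximation via the local degree]\label{thm:hd}
Suppose Assumption~\ref{as:domain} holds. Let $K$ be PSD with $K(x,x)\le1$ and $K(x,x)+K(y,y)-2K(x,y)\le L^2|x-y|^2$ on $X$. For $0<\eps\le1$, there is a PSD kernel within $\eps$ of $K$ on $X\times X$ whose rank is at most
\[
C\,\frac{k\log(2+L\delta)+\log\Theta}{\eps^2}.
\]
\end{theorem}

For $X=V\cap\ball$ and $\delta=1$, Lemma~\ref{lem:lelong} gives $\Theta\le4^kD$. For the kernels in~\eqref{eq:old-hd}, one can take $L^2$ to be the largest eigenvalue of $\int\omega\omega^Td\mu$. This is at most $\sigma_K^2$, and equals $\sigma_K^2/d$ for isotropic kernels. So for the Gaussian and Cauchy kernels of unit bandwidth, rank $O((k+\log D)/\eps^2)$ suffices.

\begin{proof}
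Write $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is $L$-Lipschitz and $\|\phi\|\le1$. Since $\phi(X)$ is compact, we may project to finite dimension at a cost of $\eps/2$. By~\eqref{eq:net}, $\phi(X)$ has an $s$-net of size at most $\Theta(2(1+L\delta)/s)^{2k}$ for each $s\le1$. Put $\Lambda=k\log(2+L\delta)+\log\Theta$ and $E=\{\phi(x)\pm\phi(y):x,y\in X\}$. Dudley's inequality gives $\mathbb E\sup_{v\in E}|\langle\xi,v\rangle|\le C\sqrt\Lambda$ for a standard Gaussian vector $\xi$.

Let $A$ have $r$ rows and independent $N(0,1/r)$ entries. The matrix deviation inequality~\cite[Theorem 9.1.1]{Ver} gives
\[
\mathbb E\sup_{v\in E}\big|\|Av\|-\|v\|\big|\le Cr^{-1/2}\,\mathbb E\sup_{v\in E}|\langle\xi,v\rangle|\le C\sqrt{\Lambda/r}.
\]
By polarization, if $r\ge C\Lambda/\eps^2$ then for some $A$ the kernel $\langle A\phi(x),A\phi(y)\rangle$ is within $\eps/2$ of $\langle\phi(x),\phi(y)\rangle$.
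\end{proof}

\section{Examples}\label{sec:ex}

Table~\ref{tab} compares the degree with the new quantities. In each case $X$ is the part of the set in $\ball$, and $\Theta$ is computed with $\delta=1$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Set of dimension $k$}&\textbf{Degree}&\textbf{Capacity or local degree}&\textbf{Where}\\\hline
unit sphere&$2$&$\Capa_h=2\,(2\arsinh h)^{-k}$&\S\ref{ssec:sphere}\\\hline
$k$-sparse vectors&$\binom dk$&$\Capa_h=\binom dk\Capa_h(\mathbb B^k)$&\S\ref{ssec:sparse}\\\hline
repeated squaring&$2^{d-k}$&$\Theta\le\frac43\cdot4^k$&\S\ref{ssec:large}\\\hline
zeros of a holomorphic $g$&may not exist&$\Theta\le3\cdot4^k\log(\|g\|_{B(0,3)}/|g(0)|)$&\S\ref{ssec:large}\\\hline
\end{tabular}
\caption{Degree, capacity and local degree for four domains.}\label{tab}
\end{table}

\subsection{Spheres}\label{ssec:sphere}

Spheres have the largest possible capacity per unit of degree.

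\begin{prop}[Best constant in terms of the degree]\label{prop:sphere}
If $X\subset V\cap\ball$, then $\Capa_h(X)\le D\,(2\arsinh h)^{-k}$, with equality for the unit sphere of $\R^{k+1}$. Consequently, if $K$ is continuous and PSD on $\R^d$ and satisfies Assumption~\ref{as:smooth}, then
\[
r_K(\eps)\le(1+o(1))\,\frac D{k!}\left(\frac{\log(1/\eps)}{\log(1/\beta)}\right)^k,
\]
and the constant $1/k!$ cannot be reduced.
\end{prop}
\begin{proof}
Consider the kernel $(4h^2+|x-y|^2)^{-(k+1)/2}$, and let $0<a<\arsinh h$. Chebyshev truncation approximates $e^{i\omega\cdot x}$ on $\ball$ by a polynomial of degree $n$ in $\omega\cdot x$, with error $Ce^{|\omega|\sinh a-an}$. So the features $e^{i\omega\cdot x}\in L^2(\mu)$, for $x\in X$, lie within $Ce^{-an}$ of a subspace of dimension at most $\HF_V(n)$. Projecting gives $e_{\HF_V(n)}\le Ce^{-2an}$. Now~\eqref{eq:chol} and Theorem~\ref{thm:exact} give the capacity bound.

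On the unit sphere, this kernel is a multiple of the Poisson kernel with parameter $\rho=e^{-2\arsinh h}$. Its eigenvalue on spherical harmonics of degree $n$ is proportional to $\rho^n$. The harmonics of degree at most $n$ span $(2+o(1))n^k/k!$ dimensions, and any smaller rank has error at least $c\rho^n$. This proves equality. The kernel satisfies Assumption~\ref{as:smooth} for every $\beta>\rho$, so the constant $1/k!$ cannot be reduced.

Finally, Assumption~\ref{as:smooth} makes $f$ analytic inside the Bernstein ellipse with foci $0,4$ and parameter $1/\beta$. This ellipse contains the disc of radius $4h^2$ about $0$, where $2\arsinh h=\log(1/\beta)$. So the Fourier transform $f(s^2)$ of each one-dimensional marginal of $\mu$ has Taylor radius at least $2h$. Hence these marginals have exponential moments of all orders below $2h$. Using a finite net of directions gives Assumption~\ref{as:spec}(a), and Theorem~\ref{thm:exact} applies.
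\end{proof}

\subsection{Sparse vectors}\label{ssec:sparse}

Let $V$ be the union of the $k$-dimensional coordinate subspaces. Restricting a member of $\cF$ to one of these subspaces gives a competitor for the flat ball $\mathbb B^k$. Conversely, composing a competitor for $\mathbb B^k$ with the coordinate projection gives a member of $\cF$. So $u_X$ equals the flat extremal function on each component. The intersections of components are pluripolar, hence $\Capa_h(X)=\binom dk\Capa_h(\mathbb B^k)$. To leading order, no rank is saved by sharing features between different supports.

\subsection{Varieties of large or undefined degree}\label{ssec:large}

The equations $x_{j+1}=x_j^2/8$, for $k\le j<d$, define a variety of degree $2^{d-k}$ that is a graph over the first $k$ coordinates. On $X_1\subset B(0,2)$ we have $|dz_{j+1}/dz_j|\le1/2$. So $m$ is at most $\sum_{i\ge0}4^{-i}=4/3$ times the flat measure, and $\Theta\le\frac43\cdot4^k$. Here~\eqref{eq:old-hp} is exponential in $d$, while Theorem~\ref{thm:hp} does not depend on $d$.

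Next let $Z$ be the zero set of a holomorphic function $g$ on $B(0,3)\subset\C^{k+1}$, with $g(0)\ne0$. The function $n(s)=s^{-2k}m(Z\cap B(0,s))$ is nondecreasing, and Jensen's formula gives
\[
n(2)\log\tfrac32\le\int_0^3n(s)\,\frac{ds}s\le\log\frac{\|g\|_{B(0,3)}}{|g(0)|}.
\]
Since $\Theta\le4^kn(2)$, this proves the last row of Table~\ref{tab}, whatever the singularities of $Z$.

\section{Discussion}\label{sec:disc}

Three questions remain open.

\paragraph*{Exact constants for indefinite kernels?} Theorem~\ref{thm:hp} covers indefinite kernels, but our lower bounds use the reproducing kernel Hilbert space. We do not know the leading constant for a general kernel satisfying Assumption~\ref{as:smooth}.

\paragraph*{Lower-order terms?} Singular points carry no capacity. Do they affect the second term of $r_K(\eps)$, and how small must $\eps$ be before the leading term dominates?

\paragraph*{Efficient pivoting?} Theorem~\ref{thm:exact}(iii) bounds the number of Cholesky steps, but each step maximizes a nonconvex function over $X$. It would be useful to know how many random samples from the variety suffice to retain the optimal constant.

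\end{document}
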